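# The Exact Convergence Rate of Federated Learning with Mixed-Type Labels, and How to Make It Linear

Claude

*Autonomous unpublished manuscript*

## Abstract

FedMT trains one classifier across centers that label their data under different criteria. Its convergence theorem asserts a linear rate for over-parameterized ReLU networks. We show that the hypothesis of that theorem is never met and that its conclusion can fail, and we determine the true rate. With label projection, a constant step size and any number $t$ of local steps, the worst-case excess loss after $r$ rounds is $\Theta(r^{-2}+(tr)^{-1})$. The bound holds for the last iterate, and the required width grows only as $\log^2(tr)$. We then obtain linear convergence over an infinite horizon, at a width independent of the accuracy, by letting the server occasionally rescale the weights. Finally, we characterize the correspondence matrices for which probability projection, the other variant of FedMT, reaches its infimum.

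## 1 Introduction

In federated learning (FL), centers often annotate at different levels of detail. FedMT (Anonymous) reconciles their label spaces through a known correspondence matrix and trains by FedAvg (McMahan et al., 2017).

Theorem 3.4 of that paper concerns a squared surrogate of its label projection loss. For $N$ samples, it asserts linear convergence at width $\Omega(\lambda_G^{-4}N^4\log(N/\delta))$ and local step size $O(\lambda_G/(\kappa_G tN^2))$. Here $\lambda_G$ and $\kappa_G$ are the least eigenvalue and the condition number of a matrix built from gradients of the softmax outputs. Those outputs sum to one, so the block rows of the matrix sum to zero and the matrix is singular. The following question is therefore unanswered:

*How fast does FedAvg fit mixed-type labels, and can it converge linearly at a fixed width?*

**Problem Setting:** We keep the network, the initialization and the full-gradient local updates of the FedMT analysis. Samples may be divided among the centers in any way. We assume only that the neural tangent kernel (NTK) of the *logits* is positive definite on the inputs.

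The difficulty is that a projected coarse label, such as $(\frac12,\frac12,0)$, lies on a face of the simplex. Some logit differences must diverge, while others must converge to finite values. Each center's progress on the first kind disturbs the other centers' fit of the second kind.

**Contributions:**

- *Exact rate.* Label projection converges at rate $\Theta(r^{-2}+(tr)^{-1})$ in the worst case, with a step size independent of $t$ and of the data (Theorem 3.3). Local steps thus reduce the number of rounds from order $1/\epsilon$ to order $1/\sqrt\epsilon$, and no further.
- *Linear convergence.* With rescaling, $O(\log(1/\epsilon))$ rounds suffice for every $t$, at a width independent of $\epsilon$ (Theorem 3.4). With suitable targets, this extends to the squared surrogate and to all correspondence and noise matrices (Corollary 3.6).
- *Obstructions.* Unmodified label projection cannot converge linearly at any width (Proposition 4.1). Training on the squared surrogate, or by probability projection with a row that has two different nonzero entries, can fail forever on well-conditioned data (Theorem 4.2).

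## 2 Related Work

**Federated learning** For smooth convex losses under interpolation, Qin et al. (2022) obtain error $O(1/r)$, and their gain from local steps requires similar clients. For linear logistic regression with separable hard labels, Crawshaw et al. (2025) obtain $O(1/(tr))$ after a number of rounds proportional to $t$. Zhang et al. (2025) and Musat & Boumal (2026) obtain faster centralized rates from large steps, again for separable hard labels. These results do not cover ReLU networks with targets on faces of the simplex, which are what produce our $r^{-2}$ term.

**Neural Tangent Kernel** Du et al. (2019) prove linear convergence for the squared loss on raw outputs. Huang et al. (2021), whose analysis FedMT follows, and Deng et al. (2022) treat local updates. Liu et al. (2020) observe that a nonlinear output layer makes the kernel non-constant. Ji & Telgarsky (2020) analyze centralized training on hard binary labels at polylogarithmic width. Lemma A.1 below is standard in this literature.

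**Loss correction and techniques** Both projections derive from Patrini et al. (2017). Feng et al. (2026) discuss gradient saturation under forward correction; we prove that it can be permanent. Our splitting of the loss is analogous to the separable and strongly convex parts in Ji & Telgarsky (2019). Lemma A.3 adapts the perceptron argument for parameter mixing (McDonald et al., 2010) and the comparator of Wu et al. (2024). Wang et al. (2024) use progressive rescaling to maximize the margin of linear classifiers.

## 3 Methods

### 3.1 Preliminaries: FedAvg

There are $C$ clients and a server, so $P=C+1$ centers. Together they hold $N$ unit-norm inputs $x_i$, and each center holds at least one. We write $\mathrm{avg}_c$ for the mean over the samples of center $c$.

In round $r$, each center starts from the weights $u(r)$ and takes $t$ gradient steps of size $\eta$ on its mean loss. We call these steps a *run*. The average of the $P$ endpoints is $u(r+1)$.

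### 3.2 Problem Formulation

Let $p_i$ be the softmax of the logits $f(u,x_i)\in\mathbb R^K$. Clients have a correspondence matrix $Q\in[0,1]^{J\times K}$, and the server has a noise matrix $T\in[0,1]^{K\times K}$. Neither has a zero row. FedMT considers three losses for a sample with observed label $j$.

**Label projection** is cross-entropy against the $j$-th column $y_i$ of the pseudo-inverse of $Q$ or $T$. A negative entry makes this loss unbounded below, so we take each $y_i$ to be an arbitrary probability vector. Let $S_i$ be its support, and let $y_{\min}$ be the least nonzero entry of any $y_i$. The excess loss is

$$L(u)=\frac1P\sum_c\mathrm{avg}_c\,\mathrm{KL}(y_i\,\|\,p_i).$$

For *nested* label spaces, where $Q=\mathrm{diag}(\mathbf 1_{k_1}^\top,\dots,\mathbf 1_{k_J}^\top)$ and $T=I$, each $y_i$ is uniform on $S_i$.

**Probability projection** is $-\log\langle q_i,p_i\rangle$, where $q_i$ is the $j$-th row of $Q$ or $T$. We call a row *flat* if its nonzero entries are equal.

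**The squared surrogate** is $\sum_kw_k(\bar y_{ik}-p_{ik})^2$. Here $\bar y_i$ is the multi-hot label and $w_k$ is the $k$-th row sum of the pseudo-inverse.

For every loss, the *excess* is measured against the per-sample minima over the simplex.

### 3.3 Proposed Method

Multiplying the weights of a ReLU network by $\beta>0$ multiplies the logits by $\beta$ and leaves the tangent kernel unchanged. The server can therefore supply the divergent part of the logits. Doing so spoils the fit inside each $S_i$, and the following rounds repair it.

> **Algorithm 1: FedMT with rescaling** (integer parameter $\beta\ge2$)
>
> 1. Set $r_j=2^j\beta^2$ for $j\ge0$.
> 2. Run $r_0$ rounds of label projection with each $y_i$ replaced by the uniform distribution on $S_i$. Use the targets $y_i$ in all later rounds.
> 3. For each $j\ge0$, the server broadcasts $\beta u(r_j)$ in place of $u(r_j)$.

For nested label spaces, step 2 changes nothing, so the clients run FedMT unmodified.

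### 3.4 Theoretical Analysis

**NTK setup** The network is $f_k(u,x)=M^{-1/2}\sum_{m=1}^Ma_{km}\max\{u_m^\top x,0\}$. We take the derivative of the ReLU at zero to be zero.

**Definition 3.1** (Initialization)**.** *The weights $u_m(0)\sim\mathcal N(0,I)$ and the uniform signs $a_{km}$ are independent. Only $u$ is trained.*

Let $H_{ij}=\langle x_i,x_j\rangle(\pi-\vartheta_{ij})/(2\pi)$, where $\vartheta_{ij}$ is the angle between $x_i$ and $x_j$. We assume $\lambda:=\lambda_{\min}(H)>0$. This holds whenever no two inputs are parallel (Du et al., 2019).

Throughout, $b$ denotes a sufficiently large fixed polynomial in $N$, $K$, $1/\lambda$, $1/y_{\min}$, $1/\eta$ and $\log(1/\delta)$. It does not depend on $t$, on $M$ or on the number of rounds.

**NTK analysis results** For a sample with logits $f$, define

$$z_i=\log\frac{\sum_{k\in S_i}e^{f_k}}{\sum_{k\notin S_i}e^{f_k}},\qquad s_i=\frac1{1+e^{z_i}},\qquad \ell_i=\log(1+e^{-z_i}),\qquad \nu_i=p_{i|S_i}-p_{i|S_i^c},$$

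where $p_{i|S}$ is $p_i$ conditioned on $S$. Thus $s_i$ is the predicted mass outside $S_i$. If $S_i=[K]$, we set $s_i=\ell_i=0$ and omit the terms involving $\nu_i$. Let $h_i$ be the vector $(f_k-\log y_{ik})_{k\in S_i}$ minus its mean, and put

$$\psi_i(h_i)=\log\sum_{k\in S_i}y_{ik}e^{h_{ik}}-\langle y_i,h_i\rangle .$$

**Lemma 3.2.** *We have $\mathrm{KL}(y_i\|p_i)=\ell_i+\psi_i(h_i)$. Moreover:*

*(a) $-\nabla_f\ell_i=s_i\nu_i$ and $\langle\nu_i,f\rangle\le z_i+\log K$.*

*(b) $\psi_i$ is convex, $\psi_i(0)=0$, $\nabla\psi_i=p_{i|S_i}-y_i$, and $\|\nabla\psi_i\|_1^2\le2\psi_i$.*

*(c) On zero-sum vectors, $\nabla^2\psi_i\preceq I$ everywhere and $\nabla^2\psi_i\succeq e^{-2}y_{\min}I$ when $\|h_i\|\le1$.*

*Proof.* We have $\psi_i=\mathrm{KL}(y_i\|p_{i|S_i})$ and $\ell_i=-\log(1-s_i)$. This gives the identity and, with Pinsker's inequality, (b). For (a), differentiate, and note that $\langle p_{i|S},f\rangle$ equals $\log\sum_{k\in S}e^{f_k}$ minus the entropy of $p_{i|S}$. For (c), the Hessian form is the variance under $p_{i|S_i}$, whose entries are at least $e^{-2}y_{\min}$ when $\|h_i\|\le1$. ∎

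**Theorem 3.3** (Exact rate of label projection)**.** *Let $\eta\le1/4$ and $t,R\ge1$. Put $B=\log(3tR)$ and let $M\ge bB^2$.*

*(a) With probability at least $1-\delta$, unmodified label projection satisfies*

$$L(u(r))\le b\Big(\frac1{r^2}+\frac1{tr}\Big)\qquad\text{for all } bB\le r\le R.$$

*(b) Let $K=2$ and $C=1$. Give the server one input with target $(1,0)$. Give the client one input, at angle $\pi/3$ to the first, with target $(y,1-y)$, where $0<y\le1/2$. There is $c_0=c_0(y,\eta,\delta)>0$ such that, with probability at least $1/2-\delta$,*

$$L(u(r))\ge c_0\Big(\frac1{r^2}+\frac1{tr}\Big)\qquad\text{for all }1\le r\le R.$$

The case $y=1/2$ corresponds to a coarse class that contains two fine classes.

**Theorem 3.4** (Linear convergence at fixed width)**.** *Let $\eta\le1/4$, $t\ge1$, $\beta\ge b\log(3t)$ and $M\ge b\log^2(t\beta)$. With probability at least $1-\delta$, Algorithm 1 satisfies*

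$$L(u(r))\le e^{-r/(4\beta)}\qquad\text{for all }r\in\{r_1,r_2,\dots\}.$$

*If every $y_i$ is uniform on its support, the bound holds for all $r\ge2\beta^2$. In either case, every accuracy $\epsilon\in(0,1)$ is reached within $2\beta^2+8\beta\log(1/\epsilon)$ rounds.*

The proofs are in Appendices A and B. We now apply the theorems to the other two losses.

**Corollary 3.5** (Nested label spaces)**.** *For nested label spaces, the excess of the squared surrogate is at most $4L$. Hence Theorems 3.3(a) and 3.4 also bound that excess along their iterates.*

*Proof.* The weights $w_k\le1$ take a common value $w$ on $S_i$. Expanding around $y_i$, the surrogate at $p_i$ exceeds its value at $y_i$ by

$$\sum_kw_k(p_{ik}-y_{ik})^2+2w(1-1/|S_i|)s_i .$$

This lies in $[0,4\,\mathrm{KL}(y_i\|p_i)]$, by Pinsker's inequality and $s_i\le\ell_i$. ∎

**Corollary 3.6** (All correspondence and noise matrices)**.** *Let $Q$ and $T$ be arbitrary, and consider either probability projection or the squared surrogate. Let $y_i$ minimize the loss of sample $i$ over the simplex, and run Algorithm 1 with these targets as in Theorem 3.4. Then the excess of the chosen loss is $O(e^{-r_j/(8\beta)})$ at the rounds $r_j$, $j\ge1$.*

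*Proof.* For probability projection, $q_i$ is maximal on $S_i$, so the excess of sample $i$ is at most $\ell_i$. The squared surrogate is Lipschitz on the simplex, so its excess is $O(\sqrt L)$ by Pinsker's inequality. ∎

**Corollary 3.7** (Probability projection with flat rows)**.** *Suppose every $q_i$ is flat. Under the conditions of Theorem 3.3(a), unmodified probability projection has excess at most $b/(tr)$ for $bB\le r\le R$.*

*Proof.* Take $y_i$ uniform on the support of $q_i$. The loss is then $\ell_i$ plus a constant. Appendix A never uses convexity of $\ell_i$, so it applies with $h$, $\Psi_c$ and $\mathcal K$ set to zero. ∎

## 4 Hard Instances

### 4.1 Unmodified FedMT Does Not Converge Linearly

**Proposition 4.1.** *Suppose some $y_i$ has a zero entry. For every width, initialization, $\eta$ and $t$, unmodified label projection satisfies $\sum_r\sqrt{L(u(r))}=\infty$.*

*Proof.* The function $m(u)=\max_i\|p_i-y_i\|_1$ is Lipschitz, and a step from $u$ has length at most $\eta\,m(u)$. By induction along a run and Pinsker's inequality, $\|u(r+1)-u(r)\|\le c_1\sqrt{L(u(r))}$ with $c_1$ independent of $r$. If the sum were finite, $u(r)$ would converge to a point where $L=0$. That is impossible, since softmax outputs are positive. ∎

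### 4.2 Permanent Failure with a Well-Conditioned Kernel

**Theorem 4.2.** *Fix $C\ge1$, $\tau>0$ and $\delta\in(0,1)$. Run FedAvg on one of the following losses:*

*(i) probability projection, where $T=I$ and $Q$ has a row that is not flat;*

*(ii) probability projection, where $T$ has diagonal entries $1-\xi$ and other entries $\xi/(K-1)$, with $0<\xi<1-1/K$;*

*(iii) the squared surrogate, with $K=2$ and $T=I$.*

*There are a data set with $\lambda\ge1/8$ and constants $\epsilon_0,M_0>0$ with the following property. For every $M\ge M_0$ and all $\eta,t$ with $\eta t\le\tau$, with probability at least $1-\delta$, the excess is at least $\epsilon_0$ in every round.*

The proof is in Appendix C. By Corollary 3.6, the same networks can make the excess arbitrarily small, so the failure is one of optimization.

Case (iii) shows that the original theorem cannot be repaired by using $\lambda$ in place of $\lambda_G$, or by shrinking the step size. Case (i) and Corollary 3.7 give a dichotomy. For $T=I$, probability projection on sufficiently wide networks reaches every accuracy on every data set with $\lambda>0$ **if and only if every row of $Q$ is flat**.

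## 5 Conclusion

Label projection converges at the worst-case rate $r^{-2}+(tr)^{-1}$, and rescaling at the server makes the rate linear at a fixed width. Our bounds are sharp in $r$ and $t$. We have not optimized the polynomial $b$, and we do not claim that it is smaller than $N^4/\lambda^4$. The results concern the training loss with full gradients and full participation.

## References

Anonymous. FedMT: Federated learning with mixed-type labels. Conference submission. A later version, by Q. Zhang, J. Peng, X. Zhang, A. Talhouk, G. Niu and X. Li, is arXiv:2210.02042. We refer to the submission throughout.

M. Crawshaw, B. Woodworth, M. Liu. Constant stepsize local GD for logistic regression: Acceleration by instability. *ICML*, 2025.

Y. Deng, M. M. Kamani, M. Mahdavi. Local SGD optimizes overparameterized neural networks in polynomial time. *AISTATS*, 2022.

S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

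C. Feng et al. Deconstructing the failure of ideal noise correction: A three-pillar diagnosis. arXiv:2603.12997, 2026.

B. Huang, X. Li, Z. Song, X. Yang. FL-NTK: A neural tangent kernel-based framework for federated learning analysis. *ICML*, 2021.

Z. Ji, M. Telgarsky. The implicit bias of gradient descent on nonseparable data. *COLT*, 2019.

Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.

C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: When and why the tangent kernel is constant. *NeurIPS*, 2020.

R. McDonald, K. Hall, G. Mann. Distributed training strategies for the structured perceptron. *NAACL*, 2010.

B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

A.-A. Musat, N. Boumal. Gradient descent reaches arbitrary accuracy in a fixed number of large steps on multiclass logistic regression. arXiv:2610.26748, 2026.

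G. Patrini et al. Making deep neural networks robust to label noise: A loss correction approach. *CVPR*, 2017.

T. Qin, S. R. Etesami, C. A. Uribe. Faster convergence of local SGD for over-parameterized models. arXiv:2201.12719, 2022.

M. Wang, Z. Min, L. Wu. Achieving margin maximization exponentially fast via progressive norm rescaling. *ICML*, 2024.

J. Wu, P. Bartlett, M. Telgarsky, B. Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. *COLT*, 2024.

R. Zhang, J. Wu, L. Lin, P. Bartlett. Minimax optimal convergence of gradient descent in logistic regression via large and adaptive stepsizes. arXiv:2504.04105, 2025.

## A Proof of Theorem 3.3

In Appendices A and B, the symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide factors polynomial in the parameters of $b$. These factors never depend on $t,R,M,\beta$ or on the auxiliary parameters $\rho,\omega,\zeta,\kappa$. "Small" means below the reciprocal of a suitable such polynomial.

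Let $F(u)\in\mathbb R^{NK}$ collect all logits. Let $\mathcal J(u)$ be its Jacobian, and put $\mathcal J=\mathcal J(u(0))$. Each row of $\mathcal J(u)$ has norm at most 1. Increments of $F$ are integrals of $\mathcal J(\cdot)$ along segments, because on a segment each preactivation vanishes either at most once or identically.

### A.1 Initialization

**Lemma A.1.** *Let $\rho\ge1$, $\omega\in(0,1)$ and $M\gtrsim\rho^2\omega^{-6}$, with a large enough implied factor. With probability at least $1-\delta$,*

$$\|F(u(0))\|\lesssim1,\qquad\|\mathcal J\mathcal J^\top-H\otimes I_K\|\le\min\{\lambda/2,\omega\},$$

*and $\|\mathcal J(u)-\mathcal J\|\le\omega$ on the ball $\mathcal B_\rho=\{u:\|u-u(0)\|\le\rho\}$.*

*Proof.* Each initial logit is 1-subgaussian. Each entry of $\mathcal J\mathcal J^\top$ is an average of $M$ independent terms in $[-1,1]$, and the matrix has mean $H\otimes I_K$. Hoeffding's inequality and a union bound give the first two claims.

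Put $v=\omega^2/(NK)$. The squared change in a row of the Jacobian equals the fraction of neurons whose activation on that input has changed. By Hoeffding's inequality, for each $i$ at most $Mv/2$ neurons have $|u_m(0)^\top x_i|\le v/4$. Any other neuron must move by $v/4$ to change its activation, and at most $16\rho^2/v^2\le Mv/2$ neurons can do so. Summing over the rows gives the third claim. ∎

We work on this event, with $\omega$ small and with $\rho\lesssim B$ as chosen in Lemma A.3.

### A.2 One Round

Let $h=(h_i)_i$, and let $h_c$ be its part at center $c$. Put $\Psi_c=\mathrm{avg}_c\psi_i$. Let $\mathcal K(u)$ be the Jacobian of $h$, let $\mathcal K=\mathcal K(u(0))$, and let $\mathcal K_c$ be the block of $\mathcal K$ belonging to center $c$.

The map $\mathcal K$ is onto the product of the zero-sum spaces, with singular values in $[\sqrt{\lambda/2},\sqrt{NK}]$. Hence the norms

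$$\|h\|_*=\|\mathcal K^+h\|,\qquad\|h_c\|_c=\|\mathcal K_c^+h_c\|$$

are equivalent to the Euclidean norm up to polynomial factors.

Put $g_i(u)=\sum_k\nu_{ik}\nabla f_k(u,x_i)$, so that $\|g_i\|\le2$. A step at center $c$ is

$$u'=u+\eta\,\mathrm{avg}_c(s_ig_i)-\eta\,\mathcal K(u)^\top\nabla\Psi_c .\tag{1}$$

Its length is at most $\eta\max_i\|p_i-y_i\|_1\le1/2$. To this step we attach the numbers

$$\mu=\eta\,\mathrm{avg}_cs_i,\qquad e=\min\{\|h_c\|,1\}.$$

Lemma 3.2 gives

$$\langle\nabla\Psi_c,h_c\rangle\ge\Psi_c\gtrsim e\|h_c\|,\qquad\|\nabla\Psi_c\|\lesssim e,\qquad\|\mathcal K(v)^\top\nabla\Psi_c\|^2\le2\Psi_c\ \text{ for every }v.\tag{2}$$

In particular, $\|u'-u\|\lesssim\mu+e$.

Let $A_r$ and $E_r$ be the sums of $\mu$ and of $e$ over all steps of round $r$, divided by $P$. Let $D_r$ be the value of $\|h\|_*$ at the start of round $r$.

**Lemma A.2.** *Let $\Omega$ be a convex set on which $\|\mathcal J(u)-\mathcal J\|\le\omega$. Every initial segment of a run in round $r$ that stays in $\Omega$ satisfies*

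$$\textstyle\sum e\lesssim D_r+\sum\mu.\tag{3}$$

*If the whole round stays in $\Omega$, then for a constant $\theta\in(0,1)$ with $\theta\gtrsim1$,*

$$D_{r+1}\le D_r-\theta\big(E_r+\min\{D_r,1\}\big)+O(A_r).\tag{4}$$

*Proof.* By (1),

$$h(u')=h-\eta\mathcal K\mathcal K^\top\nabla\Psi_c+O(\mu+\omega e).$$

By (2) and $\eta\le1/4$,

$$\|h-\eta\mathcal K\mathcal K^\top\nabla\Psi_c\|_*^2=\|h\|_*^2-2\eta\langle h_c,\nabla\Psi_c\rangle+\eta^2\|\mathcal K^\top\nabla\Psi_c\|^2\le\|h\|_*^2-\eta\Psi_c.$$

The same computation holds for $\|h_c\|_c$. With the convention $0/0=0$, we obtain

$$\|h(u')\|_*\le\|h\|_*-\frac{\eta\Psi_c}{2\|h\|_*}+O(\mu+\omega e),\tag{5}$$

$$\|h_c(u')\|_c\le\|h_c\|_c-\frac{\eta\Psi_c}{2\|h_c\|_c}+O(\mu+\omega e).\tag{6}$$

The subtracted term in (6) is $\gtrsim e$, so it absorbs $O(\omega e)$. Summing (6) gives (3). Since also $E_r\le t$, we have

$$E_r\lesssim\min\{D_r,t\}+A_r.\tag{7}$$

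Choose a center with $\|h_c\|\ge\|h\|/\sqrt P$ at the start of the round. Each step changes $h$ by $O(1)$. So there is $\theta_1\gtrsim1$ such that this center takes its first $\min\{t,1+\lfloor\theta_1D_r\rfloor\}$ steps from points where $\|h_c\|\asymp\|h\|_*\asymp D_r$. At each of these steps, the subtracted term in (5) is $\gtrsim\min\{D_r,1\}$. These terms total $\gtrsim\min\{D_r,t\}$.

Linearizing at $u(r)$ shows that $h(u(r+1))$ differs from the average of $h$ over the endpoints by $O(\omega(A_r+E_r))$. Summing (5) over each run and averaging therefore gives, for some $\theta_2\gtrsim1$,

$$D_{r+1}\le D_r-\theta_2\min\{D_r,t\}+O(A_r+\omega E_r).$$

Together with (7), this proves (4) for small $\omega$. ∎

### A.3 The Iterates Stay Near the Initialization

**Lemma A.3.** *There is $\rho\lesssim B$ such that all iterates of the first $R$ rounds lie in $\mathcal B_{\rho-1}$, and*

$$\sum_{r<R}\big(A_r+\min\{D_r,1\}\big)\lesssim B.$$

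*Proof.* Define target logits by $F^*_{ik}=\log y_{ik}+3B+1+\log(K/y_{\min})$ for $k\in S_i$, and $F^*_{ik}=0$ otherwise. Put

$$U=u(0)+\mathcal J^+\big(F^*-F(u(0))\big),\qquad\rho=2\|U-u(0)\|+B+2\lesssim B.$$

For $u\in\mathcal B_\rho$, the vector $\mathcal J(u)(U-u)$ is within $3\omega\rho$ of $F^*-F(u)$. Take $\omega$ small enough that $6\omega\rho\le B$. Then Lemma 3.2(a) gives

$$\langle g_i,U-u\rangle\ge2B+1-z_i,\qquad\mathcal K(u)(U-u)=-h(u)+O(\omega B).$$

We also have $s_i(z_i-B)\le\exp(-B)$ and, by (2),

$$\|u'-u\|^2\le8\mu^2+4\eta^2\Psi_c\le2\mu+\eta\Psi_c.$$

Expanding the square in (1) and using $\langle\nabla\Psi_c,h_c\rangle\ge\Psi_c$ now yields

$$\|u'-U\|^2\le\|u-U\|^2-2B\mu+\frac1{tR}+O(\omega Be).\tag{8}$$

We proceed by induction over the iterates in chronological order. Suppose all earlier iterates lie in $\mathcal B_{\rho-1}$. The next iterate $u$ then lies in $\mathcal B_\rho$.

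Let $\mathcal A$ be the sum of $A_j$ over the completed rounds, plus the sum of $\mu$ along the current run up to $u$. Define $\mathcal E$ in the same way from $E_j$ and $e$. Summing (4), then applying (3) and $D_0\lesssim1$, gives $\mathcal E\lesssim1+\mathcal A$.

Now sum (8), using convexity of the squared norm at each aggregation. For small $\omega$, the terms $O(\omega Be)$ total at most $B(1+\mathcal A)$. Hence

$$\|u-U\|^2+B\mathcal A\le\|u(0)-U\|^2+1+B.$$

It follows that $u\in\mathcal B_{\rho-1}$, which closes the induction, and that $\mathcal A\lesssim B$. Summing (4) once more bounds $\sum_r\min\{D_r,1\}$. ∎

### A.4 The Upper Bound

The second part of the step (1) can increase the losses $\ell_i$. We remove its first-order effect by evaluating them at a corrected point. Define

$$\tilde u(r)=u(r)-\mathcal K^+h(u(r)),\qquad W(u)=\frac{\eta t}P\sum_c\mathrm{avg}_c\,\ell_i(u),\qquad W_r=W(\tilde u(r)).$$

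Then $\|\tilde u(r)-u(r)\|=D_r$. The logarithms of $s_i$, $\ell_i$ and $|\nu_{ik}|$ are 2-Lipschitz in $u$. Also $\ell_i/2\le s_i\le\ell_i$ whenever $\ell_i\le1$.

**Descent.** Suppose $W_r,D_r\le\zeta$ with $\zeta$ small, and put $\sigma=W_r+D_r$. As long as a run stays within distance 1 of $u(r)$, its sum of $\mu$ is $O(W_r)$. By (3), its length is then $O(\sigma)<1$. By induction, the whole round stays within $O(\sigma)$ of $u(r)$, and

$$A_r\lesssim W_r,\qquad E_r\lesssim\sigma.$$

By (4) and convexity of the square,

$$D_{r+1}\le(1-\theta)D_r+O(W_r),\qquad D_{r+1}^2\le(1-\theta)D_r^2+O(W_r^2).\tag{9}$$

In particular, $\tilde u(r)$ and $\tilde u(r+1)$ lie in $\mathcal B_\rho$.

At every point of $\mathcal B_\rho$ within $O(\sigma)$ of $\tilde u(r)$, the vector $s_ig_i$ differs from its value at $\tilde u(r)$ by $O(\sigma+\omega)\,s_i(\tilde u(r))$. Let $G=\nabla W(\tilde u(r))$, so that $\|G\|\le2W_r$. Summing (1) over the round gives, for some vector $v$,

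$$u(r+1)-u(r)=-G+\mathcal K^\top v+O((\sigma+\omega)\sigma).$$

Let $\Pi=I-\mathcal K^+\mathcal K$ be the orthogonal projection onto $\ker\mathcal K$. Since $\Pi\mathcal K^\top=0$,

$$\tilde u(r+1)-\tilde u(r)=\Pi\big(u(r+1)-u(r)\big)+O(\omega\sigma)=-\Pi G+O((\sigma+\omega)\sigma).$$

Along this segment, $\nabla W=G+O((\sigma+\omega)\sigma)$. Integrating gives

$$W_{r+1}\le W_r-\|\Pi G\|^2+O((\sigma+\omega)\sigma^2).\tag{10}$$

Let $V=\mathcal J^+(\mathbf 1_{S_i})_i$. Then $\mathcal KV=0$, $\|V\|\lesssim1$ and $\langle g_i,V\rangle\ge1-O(\omega)\ge1/2$. Hence $\|\Pi G\|\ge|\langle G,V\rangle|/\|V\|\gtrsim W_r$.

Set $\Phi_r=W_r+\kappa D_r^2$. First choose $\kappa$ small, so that $\kappa$ times the term $O(W_r^2)$ in (9) is at most $\|\Pi G\|^2/2$. Then choose $\zeta$ and $\omega$ small enough to absorb the error term in (10). For constants $\theta_3,\theta_4\gtrsim1$, we get

$$\Phi_{r+1}\le\Phi_r-\theta_3(W_r^2+D_r^2)\le\Phi_r-\theta_4\Phi_r^2.\tag{11}$$

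The condition $\Phi_r\le\kappa\zeta^2$ implies $W_r,D_r\le\zeta$. Once it holds, it therefore persists up to round $R$.

**Reaching the descent region.** Let $\zeta'$ be small. By Lemma A.3, some round $r_*\lesssim B/\zeta'$ has $A_{r_*}+D_{r_*}\le\zeta'$. By (3), its runs have length at most 1. Hence $\eta t\,s_i(u(r_*))\lesssim A_{r_*}$ for every $i$, and so $\Phi_{r_*}\lesssim\zeta'$. Choose $\zeta'$ so that $\Phi_{r_*}\le\kappa\zeta^2$.

**Conclusion.** By (11), $1/\Phi_r$ grows by at least $\theta_4$ per round after $r_*$. Thus $W_r\lesssim1/r$ for $r>2r_*$. Unrolling (9) from round $\lceil r/2\rceil$ gives $D_r\lesssim1/r$ for $r>4r_*$. Therefore

$$D_r\lesssim\frac1r,\qquad\ell_i(u(r))\lesssim\frac1{tr}\qquad(bB\le r\le R).\tag{12}$$

Lemma 3.2 gives $L(u(r))\lesssim D_r^2+\max_i\ell_i(u(r))$, which proves part (a). ∎

### A.5 The Lower Bound

Let $x_1$ be the server's input and $x_2$ the client's. Put

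$$d_1=(f_1-f_2)(u,x_1),\qquad d_2=(f_1-f_2)(u,x_2)-\log\frac y{1-y}.$$

By symmetry of the signs, $d_2(u(0))\ge0$ with probability at least $1/2$. Assume this together with the event of Lemma A.1. By Lemma A.3, all iterates lie in $\mathcal B_\rho$. Since $2H_{11}=1$ and $2H_{12}=1/3$, for small $\omega$ we have

$$\tfrac14\le\langle\nabla d_i(u),\nabla d_j(u')\rangle\le4\qquad(u,u'\in\mathcal B_\rho,\ \ i,j\in\{1,2\}).\tag{13}$$

Suppose inductively that $d_2(u(r))\ge0$. Let $\Delta_1$ and $\Delta_2$ be the displacements of the server's run and of the client's run.

At a point where $d_2\ge0$, the client steps along $-\nabla d_2$ with a coefficient in $[0,\eta d_2/4]$. So $d_2$ stays nonnegative during its run. The server's step is $\mu\nabla d_1$, with $\mu=\eta/(1+\exp d_1)$. By (13), motion along $\Delta_1$ raises both $d_1$ and $d_2$, and motion along $\Delta_2$ lowers both.

A server step raises $d_1$ by at most $4\mu\le1$, so it raises $\exp d_1$ by at most $8\eta$. By the monotonicity just shown, $d_1(u(r+1))\le d_1(u(r)+\Delta_1)$. Hence

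$$\exp d_1\le\exp d_1(u(0))+8\eta t(r+1)\tag{14}$$

along the server's run in round $r$ and at $u(r+1)$. The sum $a_r$ of $\mu$ over that run is therefore at least $c_1/(r+1)$, where $c_1=c_1(\eta,\delta)>0$. By (13),

$$d_2(u(r+1))\ge d_2\big(u(r)+\tfrac12\Delta_2\big)+\frac{a_r}8\ge d_2\big(u(r)+\Delta_2\big)+\frac{a_r}8\ge\frac{c_1}{8(r+1)}.$$

This closes the induction. By Lemma 3.2(c), the client's loss at $u(r)$ is at least a constant times $r^{-2}$. By (14), the server's loss is at least a constant times $(tr)^{-1}$. This proves part (b). ∎

## B Proof of Theorem 3.4

Define the least logit gap

$$\Gamma(u)=\min_i\ \min_{k\in S_i,\ l\notin S_i}(f_k-f_l)(u,x_i),$$

with $\Gamma=\infty$ if all supports are full. It is 2-Lipschitz and positively homogeneous, and $s_i\le K\exp(-\Gamma)$.

Apply Appendix A to the first $r_0=\beta^2$ rounds, with the uniform targets. The point $\bar u=u(r_0)$ lies in $\mathcal B_{\rho-1}$. By (12), its logits inside each $S_i$ differ by $O(\beta^{-2})$, and $s_i(\bar u)\lesssim1/(t\beta^2)$. Since $\beta\ge b$, it follows that $\Gamma(\bar u)\ge\log t+5$.

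For $j\ge1$, *stage $j$* starts at $\beta u(r_{j-1})$ and lasts $n_j=2^{j-1}\beta^2$ rounds. Put

$$\Omega_j=\{u:\|\beta^{-j}u-\bar u\|\le1\},\qquad\varepsilon_j=\exp(-2^{j-1}\beta).$$

Since $\mathcal J(u)=\mathcal J(\beta^{-j}u)$, Lemma A.2 applies on $\Omega_j$. On this set $\Gamma\ge\beta^j(\log t+3)$, so

$$t\,s_i\le K\exp(-3\beta^j).\tag{15}$$

While stage $j$ stays in $\Omega_j$, the sum of $\mu$ over the stage at any one center is thus at most $Kn_j\exp(-3\beta^j)\le\varepsilon_j^2$.

We prove two statements by induction on $j$:

1. During stage $j$, the normalized iterate $\beta^{-j}u$ stays within $2^{-j-1}$ of its value at the start of the stage.
2. At the end of stage $j$, $\|h\|_*\le\varepsilon_j$.

Rescaling does not change the normalized iterate. So the first statement keeps that iterate within $1/2$ of $\bar u$.

Let $\varkappa=O(1)$ be the vector $(\log y_{ik})_{k\in S_i}$, centered within each sample. Stage 1 starts with $h=O(1/\beta)-\varkappa=O(1)$. Later stages start with $h=O(\beta)$, because

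$$h(\beta u)=\beta h(u)+(\beta-1)\varkappa.\tag{16}$$

As long as the stage stays in $\Omega_j$, (3) and (4) bound the distance from its starting point by a polynomial factor times the sum of the starting value of $\|h\|_*$ and $\varepsilon_j^2$. After division by $\beta^j$, this distance is $O(1/\beta)$ for $j=1$ and $O(\beta^{1-j})$ for $j\ge2$. Both are at most $2^{-j-1}$, since $\beta\ge b$. Steps have length at most $1/2$, so the next iterate also lies in $\Omega_j$. This proves the first statement.

By (4), $D_r$ falls by at least $\theta/2$ per round until $D_r\le1$. This takes $O(\beta)\le n_j/2$ rounds. From then on, $D_r$ stays at most 1 and $D_{r+1}\le(1-\theta)D_r+O(A_r)$. At the end of the stage,

$$\|h\|_*\le\exp(-\theta n_j/2)+O(\varepsilon_j^2)\le\varepsilon_j.$$

This proves the second statement.

Lemma 3.2 and (15) now give $L(u(r_j))\lesssim\varepsilon_j^2$. Hence $L(u(r_j))\le\varepsilon_j=\exp(-r_j/(2\beta))$.

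If the targets are uniform on their supports, then $\varkappa=0$. By (16) and (4), $D_r\lesssim\beta\varepsilon_{j-1}$ throughout stage $j\ge2$. So for $r_{j-1}<r\le r_j$,

$$L(u(r))\le O(\beta^2\varepsilon_{j-1}^2)\le\varepsilon_{j-1}=\exp(-r_j/(4\beta))\le\exp(-r/(4\beta)).\qquad∎$$

## C Proof of Theorem 4.2

In this appendix, $c_1,c_2,\dots$ and implied constants depend only on $C,K,Q,T,\delta$.

**The data.** Give the server $n\ge2$ orthonormal inputs $x_1,\dots,x_n$ with label 1. Put $x_0=n^{-1/2}\sum_{i=1}^nx_i$.

- In case (i), order the classes so that the non-flat row $q$ has $0<q_1<\max_kq_k$. Give $x_0$ to a client, with the label of that row.
- In cases (ii) and (iii), give $x_0$ to the server, with label 2.

Pad every center to $nK$ samples with arbitrarily labeled orthonormal inputs that are orthogonal to $x_1,\dots,x_n$. The padding does not affect the logits of $x_0,\dots,x_n$.

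Let $\vartheta=\arccos n^{-1/2}\ge\pi/4$. The eigenvalues of $H$ are $\frac12$ and $\frac12\pm\frac{\pi-\vartheta}{2\pi}$, so $\lambda\ge1/8$.

**The gradients.** Let $\mathbf e_1$ be the one-hot vector of class 1. For $1\le i\le n$, the negative gradient of the loss in the logits is $\chi\,(\mathbf e_1-p)$. In the three cases,

$$\chi=1,\qquad\chi=\frac{(1-\xi K/(K-1))\,p_1}{\xi/(K-1)+(1-\xi K/(K-1))\,p_1},\qquad\chi=4p_1(1-p_1).$$

In each case, $c_1p_1(1-p_1)\le\chi\le1$.

The logit gradient at $x_0$ has $\ell_1$-norm $O(1-p_1)$. In case (iii), this norm is $8p_1^2(1-p_1)$. In the other cases, the gradient is $p-\hat p$ with $\hat p_k=q_kp_k/\langle q,p\rangle$, where $q$ is the row of $x_0$. The claim then follows from $1-\hat p_1\le(1-p_1)/q_1$.

**The initialization.** Call neuron $m$ *good for $i$* if

$$(a_{km})_k=(1,-1,\dots,-1),\qquad u_m(0)^\top x_i>1,\qquad\sum_{1\le j\le n,\ j\ne i}u_m(0)^\top x_j>0.$$

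This event has a positive probability that does not depend on $n$. Also $\mathbb E\|f(u(0),x)\|^2=K/2$ for every unit vector $x$. By Hoeffding's and Markov's inequalities, for $M\ge M_0(n)$ the following hold with probability at least $1-\delta$:

- Each $i\in\{1,\dots,n\}$ has at least $c_2M$ good neurons.
- The initial logits of $x_0$ are $O(1)$.
- The initial logits of $x_i$ are $O(1)$ for all $i$ in a set $I\subseteq\{1,\dots,n\}$ with $|I|\ge n/2$.

**The trajectory.** Put $w=\eta/(nK)$ and take $n\ge\tau$, so that $wt\le1$. For any iterate, we form sums over the steps that lead to it. Steps in completed rounds have weight $1/P$, and steps in the current run have weight 1.

For $1\le i\le n$, let $\alpha_i$ be this sum of $w\chi(1-p_1)$ at $x_i$, over the server's steps. Let $\alpha_0$ be this sum of $w$ times the $\ell_1$-norm of the logit gradient at $x_0$, over the steps of the center that holds $x_0$.

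The number $\sum_ka_{km}(\mathbf e_1-p)_k$ lies in $a_{1m}\cdot[0,2(1-p_1)]$. Hence, on the span of $x_1,\dots,x_n$,

$$u_m=u_m(0)+M^{-1/2}\Big(a_{1m}\sum_{i=1}^n\gamma_{mi}x_i+\gamma_{m0}x_0\Big),\qquad0\le\gamma_{mi}\le2\alpha_i,\quad|\gamma_{m0}|\le\alpha_0.$$

We show by induction that $\alpha_0\le1$ at every iterate. While this holds, a neuron that is good for $i$ stays active on $x_i$, and so has $\gamma_{mi}=2\alpha_i$.

For $k\ne1$, let $d_k(x)$ be the change in $(f_1-f_k)(u,x)$ since initialization. The terms $\gamma_{m0}$ contribute at most 2 to it in absolute value. The coefficient $a_{1m}-a_{km}$ is zero or has the sign of $a_{1m}$, so the other terms can only increase $d_k$ at $x_0,\dots,x_n$. Good neurons are initially active on $x_0$. Therefore

$$-2\le d_k(x_i)\le2+4\alpha_i\quad(1\le i\le n),\qquad d_k(x_0)\ge-2+\frac{4c_2}{\sqrt n}\sum_{i=1}^n\alpha_i.\tag{17}$$

For $i\in I$, this gives $p_1(x_i)\ge c_3$ and $1-p_1(x_i)\ge c_3\exp(-4\alpha_i)$. Within one run, $\alpha_i$ grows by at most $wt\le1$. Its values at the global iterates thus satisfy

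$$\alpha_i(r+1)\ge\alpha_i(r)+c_4wt\exp(-8\alpha_i(r)),$$

and so $\exp(8\alpha_i(r))\ge1+c_4wtr$. By (17), throughout round $r$,

$$1-p_1(x_0)=O\big((1+c_4wtr)^{-c_5\sqrt n}\big).$$

At the next iterate, therefore,

$$\alpha_0\le O(wt)\sum_{r\ge0}(1+c_4wtr)^{-c_5\sqrt n}=O\big(\tau/n+n^{-1/2}\big).$$

This is less than 1 for large $n$, which closes the induction.

By (17), $p_1(x_0)$ is bounded below by a positive constant in every round, and in fact tends to 1. The loss of $x_0$ is continuous on the simplex, and all its minimizers have $p_1=0$. Its excess is therefore bounded below, uniformly in $r$, $M$, $\eta$ and $t$. ∎
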